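# Interpolation by a Fixed Gaussian on the 2-Sphere Misses the Optimal L² Order for Every Choice of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zonal function (ZF) networks $x\mapsto\sum_{k=1}^n c_k\varphi(x\cdot y_k)$ with a Gaussian $\varphi$ approximate the unit ball of the Sobolev space $H^r(S^2)$ in $L^2$ to the optimal order $n^{-r/2}$. We prove that the network which interpolates at its centers never does so. Let $r>1$, and let the spherical harmonic coefficients of $\varphi$ satisfy $0<b_{\ell+k}\le K\rho^kb_\ell$ with $\rho<1$. Then the worst-case $L^2$ error of interpolation, minimized over all sets of $n$ nodes on $S^2$ and multiplied by $n^{r/2}$, tends to infinity. We obtain no rate for this divergence. The obstruction comes from the geometry of the sphere, and the corresponding statement on the circle is false.

## 1 Introduction

A common way to model measurements taken at scattered sites on the globe is to place a Gaussian at each site and choose the coefficients so as to reproduce the data. The procedure is linear and requires no mesh, and it can be carried out accurately even for very flat Gaussians [3]. The underlying function, however, usually has only a few derivatives. One would like to know whether the method makes the best use of $n$ values of such a function, at least when the sites can be chosen freely.

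The benchmark for $H^r(S^q)$ is the order $n^{-r/q}$ given by spherical harmonics. Mhaskar, Narcowich and Ward [9] proved that ZF networks built on the Gaussian or the Newtonian kernel reach this order. Li, Mao and Xu [7] recently added Sobolev norm estimates and coefficient bounds for several analytic activations. Both constructions use quadrature formulas, and the resulting networks do not in general interpolate.

For interpolation, the known results are encouraging. Kernels of finite smoothness attain the optimal $L^2$ order at quasi-uniform nodes, for a range of $r$ limited by the kernel ([10]; see also [5]). A fixed Gaussian attains it on the lattices $h\mathbb Z^q$ [4]. It is therefore natural to expect the same of Gaussians at sufficiently good nodes on the sphere.

We show that on $S^2$ there are no such nodes. The result holds for all kernels with positive, geometrically decreasing coefficients, and so includes both examples of [9] in their positive definite range. For these kernels the optimal $L^2$ order requires a construction other than interpolation at the centers.

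The proof has three parts.

1. An interpolation process of optimal order behaves locally like interpolation on a crystal. Near almost every point it reproduces the frequencies in a region bounded by straight sides, and these sides occur in mirror pairs.
2. The geometric decay of the coefficients forces these regions to be invariant under the geodesic flow.
3. No field of regions on $S^2$ has both properties.

The first part alone shows that polynomial interpolation on $S^q$, $q\ge2$, never has the optimal $L^2$ order. In particular, there are no $L^2$ Marcinkiewicz-Zygmund families with the minimal number of points. Marzo [8] proved the corresponding statement for $L^p$, $p\ne2$, and left $p=2$ open. This is the spherical form of the question whether a ball has a Riesz basis of exponentials. The idea of obstructing such bases by moving frequencies across a boundary is due to Kozma, Nitzan and Olevskii [6]. We also have an unverified recollection that the case of the ball was recently announced, by a stationary boundary-crossing argument like the one in Section 3.2. We do not rely on that, and we claim no priority for this by-product. For kernel interpolation the region of reproduced frequencies is not given in advance, and lattices show that no purely local obstruction exists.

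Section 2 collects the inequalities that we need. The first part of the proof is in Section 3, and the other two parts and the main theorems are in Section 4. Section 5 contains examples.

## 2 Interpolation on the sphere

### 2.1 Spherical harmonics

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $S^q$, with orthonormal basis $\{Y_{\ell,k}\}$ and orthogonal projection $P_\ell$. Put $\Pi_M=\bigoplus_{\ell\le M}\mathcal H_\ell$. The Laplace-Beltrami operator $\Delta$ is taken nonnegative, and $\|f\|_{H^r}=\|(1+\Delta)^{r/2}f\|$.

Throughout, $X$ is a set of at most $n$ points, $\delta_X=\sup_x\operatorname{dist}(x,X)$ is its mesh norm, and
$$L:=n^{1/q},\qquad D:=L^{-1}\sqrt\Delta .$$
The letters $c,C$ denote positive constants independent of $n$. For a linear operator $I$ on $C(S^q)$ and $r>q/2$, let
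$$\mathcal E_r(I):=\sup\{\|f-If\|:\ \|f\|_{H^r}\le1\}.$$

We consider kernels
$$\varphi(x\cdot y)=\sum_{\ell\ge0}b_\ell\sum_kY_{\ell,k}(x)\overline{Y_{\ell,k}(y)},\qquad b_\ell>0,\tag{2.1}$$
which satisfy, for fixed $K,\kappa>0$,
$$b_{\ell+k}\le K\exp\big(-2\kappa k\min(1,\ell/L)\big)\,b_\ell,\qquad \ell,k\ge0.\tag{2.2}$$
The kernel may depend on $n$. A fixed kernel with $b_{\ell+k}\le K\rho^kb_\ell$, $\rho<1$, satisfies (2.2) for every $n$.

The *ZF interpolant* $If$ is the unique combination of the functions $\varphi(\,\cdot\,\cdot y)$, $y\in X$, that agrees with $f$ on $X$. The kernel (2.1) reproduces the Hilbert space with norm $\|f\|_\varphi^2=\sum_\ell\|P_\ell f\|^2/b_\ell$. In this space, $I$ is an orthogonal projection of rank $|X|$.

### 2.2 Inequalities

**Proposition 2.1** *Let $I$ be a ZF interpolation operator, and let (2.2) hold. Then*
$$\Big\|\sum_{\ell\ge M+k}P_\ell If\Big\|\le K e^{-\kappa k\min(1,M/L)}\|f\|,\qquad f\in\Pi_M,\ k\ge1,\tag{2.3}$$
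*and*
$$0\le\langle IY,Y\rangle\le\|Y\|^2\quad(Y\in\mathcal H_\ell),\qquad\sum_{\ell,k}\langle IY_{\ell,k},Y_{\ell,k}\rangle\le n.\tag{2.4}$$

**Proof.** For $f\in\Pi_M$ we have $\|If\|_\varphi^2\le\|f\|_\varphi^2\le K\|f\|^2/b_M$. The square of the left side of (2.3) is at most $\|If\|_\varphi^2\sup_{\ell\ge M+k}b_\ell$, so (2.2) gives (2.3). For $Y\in\mathcal H_\ell$ we have $\langle IY,Y\rangle=b_\ell\langle IY,Y\rangle_\varphi$. This gives the first part of (2.4), and shows that the sum in the second part is the trace of $I$. □

Let $n$ run through an infinite set of integers. For each $n$, let $I=I_n$ be a linear operator such that $If$ depends only on $f|_X$ and agrees with $f$ on $X=X_n$. We call the sequence *stable* if (2.3) holds and, for some $r>q/2$,
$$\delta_X\le C/L,\qquad \|If\|\le C\|(1+D^2)^{r/2}f\|.\tag{2.5}$$
The condition persists when $r$ is increased. When working with a stable sequence, we take $r$ to be an even integer.

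**Proposition 2.2** (a) *If $\mathcal E_r(I)\le CL^{-r}$, then (2.5) holds.*

(b) *For a stable sequence and every $s\ge0$,*
$$\|(1+D)^sIf\|\le C_s\|(1+D)^{s+r+1}f\|.\tag{2.6}$$

**Proof.** (a) The second inequality in (2.5) follows from the triangle inequality. A smooth bump $f$ fitted into a cap of radius $\delta_X/2$ that misses $X$ satisfies $If=0$ and $\|f\|_{H^r}\le C\delta_X^{-r}\|f\|$. This gives the first.

(b) Split $f$ into dyadic blocks $f_j\in\Pi_{M_j}$, where $M_j=2^j\lceil L\rceil$. Estimate the part of $If_j$ in $\Pi_{2M_j}$ by (2.5), and the rest by (2.3). We obtain $\|(1+D)^sIf_j\|\le C_s2^{j(s+r)}\|f_j\|$. Now sum over $j$. □

Finally, suppose that every cap of radius $1/L$ contains at most $C$ points of $X$. The Sobolev embedding on such caps gives, for even $r>q/2$,
$$\frac1n\sum_{x\in X}|f(x)|^2\le C\|(1+D^2)^{r/2}f\|^2.\tag{2.7}$$

## 3 Local limits of interpolation operators

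In this section we fix a stable sequence on $S^q$, $q\ge2$.

### 3.1 Rescaling

Identify the tangent space at the pole $e_{q+1}$ with $\mathbb R^q$, and let $\exp$ be the exponential map there. For $g\in SO(q+1)$, define $j_g:L^2(\mathbb R^q)\to L^2(S^q)$ by
$$(j_g\psi)\big(g\exp(a/L)\big)=L^{q/2}\psi(a),\qquad|a|<L,$$
and by $j_g\psi=0$ elsewhere. Then $\|j_g\|\le1$ and $\|j_g\psi\|\to\|\psi\|$.

Let $|\nabla|$ denote the Fourier multiplier $|\eta|$ on $\mathbb R^q$. For $F$ continuous on $[0,\infty]$ and $\psi\in L^2(\mathbb R^q)$,
$$\|F(D)j_g\psi-j_gF(|\nabla|)\psi\|\to0,\tag{3.1}$$
and the left side does not depend on $g$. Indeed, $\|D^2j_g\psi-j_g|\nabla|^2\psi\|\to0$ for $\psi\in C_c^\infty$, and $(1+|\nabla|^2)C_c^\infty$ is dense in $L^2$. This gives (3.1) for $F(t)=(1+t^2)^{-1}$. The functions satisfying (3.1) form a closed algebra containing the constants, so the Stone-Weierstrass theorem gives the rest.

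The operators
$$A_n(g):=j_g^*\,I(1+D^2)^{-r/2}j_g$$
lie in a fixed ball of operators on $L^2(\mathbb R^q)$. This ball is compact and metrizable in the weak operator topology. Choose $g$ according to Haar measure, and pass to a subsequence along which the law of $(g,A_n(g))$ converges. For the limit $(g,A)$, put
$$T:=A(1+|\nabla|^2)^{r/2}.$$

We write $\tau_a\psi=\psi(\cdot-a)$, $T_a=\tau_{-a}T\tau_a$, and $H^\infty=\bigcap_sH^s(\mathbb R^q)$. The *spectrum* of a function on $\mathbb R^q$ is the support of its Fourier transform.

**Proposition 3.1** *The law of $(g,T)$ is invariant under $(g,T)\mapsto(g,T_a)$ for $a\in\mathbb R^q$, and under $(g,T)\mapsto(gk,k^{-1}Tk)$ for $k\in SO(q)$. Every $T$ in its support has the following properties.*

(a) *$\|T\psi\|\le C\|\psi\|_{H^r}$, and $T$ is continuous on $H^\infty$.*

(b) *If the spectrum of $\psi$ lies in a closed ball centered at $0$, so does that of $T\psi$.*

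(c) *$T\big(\chi\,(\psi-T\psi)\big)=0$ for $\chi,\psi\in H^\infty$.*

(d) *$T\ne0$.*

**Proof.** Rotation invariance holds already for each $n$. Let $t_a$ be the rotation that moves the pole along a geodesic to $\exp(a/L)$. Then $t_a$ tends to the identity, $\|j_{gt_a}\psi-j_g\tau_a\psi\|\to0$, and $gt_a$ has the same law as $g$. This proves translation invariance.

A point of the support is a limit of points $(g_n,A_n(g_n))$. If $F_1$ is supported in $[0,\lambda]$ and $F_2$ in $[\lambda+\varepsilon,\infty]$, then $\|F_2(D)IF_1(D)\|\to0$ by (2.3). Together with (3.1), this gives (b). The bound in (a) is immediate. Continuity on $H^\infty$ follows from it and (b) by dyadic decomposition.

For $\psi\in C_c^\infty$, put $T^{(n)}\psi(a)=L^{-q/2}(Ij_{g_n}\psi)(g_n\exp(a/L))$. Since $r$ is even, $(1+D^2)^{r/2}$ is a differential operator, and $T^{(n)}\psi\to T\psi$ as distributions. By (2.6), the convergence holds with all derivatives, locally uniformly.

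For $\chi\in C_c^\infty$, the function $j_{g_n}[\chi(\psi-T^{(n)}\psi)]$ vanishes on $X$, so $I$ annihilates it. Passing to the limit with (2.5) proves (c) for test functions, and density gives the general case.

Finally, $T^{(n)}\psi=\psi$ at some point of the ball $|a|\le C$, because $\delta_X\le C/L$. Taking $\psi=1$ on this ball proves (d). □

### 3.2 The reproduced frequencies

Fix a radial Schwartz function $\psi$ with $\|\psi\|=1$ and spectrum in the unit ball. For $\xi\in\mathbb R^q$ and $0<\delta<1$, put
$$\psi_{\xi,\delta}(a)=\delta^{q/2}\psi(\delta a)e^{i\xi\cdot a},\qquad W_{\xi,\delta}=\langle T\psi_{\xi,\delta},\psi_{\xi,\delta}\rangle .$$
Thus $W_{\xi,\delta}$ measures how much of a wave of frequency $\xi$ survives interpolation. It is a continuous function of $A$, and it is uniformly bounded when $\xi$ is bounded.

A continuous function $u\ge0$ on the unit circle of a Euclidean plane will be called *mirrored* if there is a countable set $V$ of nonzero vectors in that plane with the following property. For all but countably many $\theta$ with $u(\theta)>0$, some $v\in V$ satisfies
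$$u(\theta)=v\cdot\theta=u\big(\theta-2(v\cdot\theta)v/|v|^2\big).\tag{3.2}$$

**Theorem 3.1** *Let $m$ be an ergodic translation invariant probability measure carried by the support of the law of $T$. There is a continuous function $R:S^{q-1}\to(0,\infty]$ such that, in $L^2(m)$ as $\delta\to0$,*
$$W_{\lambda\theta,\delta}\to1\quad(0<\lambda<R(\theta)),\qquad W_{\lambda\theta,\delta}\to0\quad(\lambda>R(\theta)).\tag{3.3}$$
*The function $R$ is not a finite constant. If $q=2$, then $1/R$ is mirrored.*

**Proof.** Write $\mathbb E$ for the integral with respect to $m$. Translations act unitarily on the separable space $L^2(m)$. Let $\mathsf S$ be their spectral measure, and let $\nu$ be a finite measure on $\mathbb R^q$ with the same null sets. By ergodicity, $\mathsf S(\{0\})h=\mathbb Eh$, and the eigenspace of each atom $\gamma$ of $\nu$ is spanned by a function $\epsilon_\gamma$ of modulus one.

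If $h\in L^2(m)$ has compact spectrum, then $\tilde h(a):=h(T_a)$ has a smooth version. For a Schwartz function $\chi$, the spectrum of $\chi\tilde h$ lies in the sum of the two spectra, and $\mathbb E\|\chi\tilde h\|^2=\|\chi\|^2\,\mathbb E|h|^2$.

Let $\mathcal N$ be the space of those $h$ with compact spectrum for which $T(\chi\tilde h)=0$ almost surely, for every Schwartz $\chi$. It is invariant under multiplication by $\epsilon_\gamma$ and $\bar\epsilon_\gamma$. Its elements with spectrum in a given compact set form a closed subspace.

Put $U_\xi=\{\eta:|\eta+\xi|<|\xi|\}$, and let $\bar U_\xi$ be the corresponding closed ball. We use the following terminology.

- The point $\xi$ is *outer* if some $h\in\mathcal N$ has spectrum in $\bar U_\xi$ and $\mathbb Eh\ne0$.
- The point $\xi$ is *inner* if some linear functional $\Lambda$ vanishes on $\mathcal N$ and on the range of $\mathsf S(U_\xi)$, and has $\Lambda(1)\ne0$. We require $\Lambda$ to be bounded for the norm $\|h\|_r=\|\int(1+|\eta|)^r\,d\mathsf S(\eta)h\|$.

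*Step 1.* Let $\xi_j\to\xi$ and $\delta_j\to0$. We claim that
$$\begin{aligned}\limsup\mathbb E|1-W_{\xi_j,\delta_j}|^2>0&\ \Longrightarrow\ \xi\text{ is outer},\\ \limsup\mathbb E|W_{\xi_j,\delta_j}|^2>0&\ \Longrightarrow\ \xi\text{ is inner}.\end{aligned}\tag{3.4}$$

Fix $j$, and write $W=W_{\xi_j,\delta_j}$ and $\psi_y=\tau_y\psi_{\xi_j,\delta_j}$. Define
$$\tilde h_j(a)=\int_{\mathbb R^q}\overline{(1-W(T_y))\,\psi_y(a)}\;(\psi_y-T\psi_y)(a)\,dy,\qquad h_j=\tilde h_j(0).$$
A change of variable shows that $\tilde h_j(a)=h_j(T_a)$. By Proposition 3.1(c), $h_j\in\mathcal N$. By Proposition 3.1(b), its spectrum lies in $\{|\eta+\xi_j|\le|\xi_j|+2\delta_j\}$. Since $(T\psi_y)(0)=(T_y\psi_0)(-y)$, the invariance of $m$ and the Schwarz inequality give
$$\mathbb Eh_j=\mathbb E|1-W|^2,\qquad \mathbb E|h_j|^2\le C\,\mathbb E\|\psi_0-T\psi_0\|^2\le C.$$
A weak limit point of the $h_j$ proves the first implication.

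For the second, put
$$\Lambda_j(h)=\mathbb E\big[\,\overline W\,\langle T(\psi_0\tilde h),\psi_0\rangle\big].$$
Then $|\Lambda_j(h)|\le C\|h\|_r$, $\Lambda_j(1)=\mathbb E|W|^2$, and $\Lambda_j$ vanishes on $\mathcal N$. By Proposition 3.1(b), it also vanishes when the spectrum of $h$ lies in $\{|\eta+\xi_j|<|\xi_j|-2\delta_j\}$. Again we take a weak limit point.

*Step 2.* Suppose that $\xi\ne0$ is outer and that $t\xi$ is inner for some $t>1$. Since $\bar U_\xi\subset U_{t\xi}\cup\{0\}$, the corresponding $h$ and $\Lambda$ satisfy $0=\Lambda(h)=\Lambda(1)\,\mathbb Eh$. This is impossible. Define
$$R(\theta)=\inf\{\lambda>0:\lambda\theta\text{ is outer}\}.$$
Then $\lambda\theta$ is not outer for $0<\lambda<R(\theta)$, and it is not inner for $\lambda>R(\theta)$. Hence (3.4) gives (3.3).

If $\theta_j\to\theta$ and $R(\theta_j)<\lambda$, then (3.3) provides $\delta_j\to0$ with $W_{\lambda\theta_j,\delta_j}\to0$. By (3.4), $\lambda\theta$ is outer, so $R(\theta)\le\lambda$. In the same way, $R(\theta_j)>\lambda$ implies $R(\theta)\ge\lambda$. Thus $R$ is continuous.

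If $R(\theta)=0$, this reasoning shows that $0$ is outer. Then $1\in\mathcal N$ and $T=0$, contrary to Proposition 3.1(d). If $R(\theta)<\infty$, it shows that $R(\theta)\theta$ is both inner and outer.

*Step 3.* Let $\xi=R(\theta)\theta$ be finite, with corresponding $h$ and $\Lambda$. Then
$$0=\Lambda(h)=\Lambda(1)\,\mathbb Eh+\Lambda\big(\mathsf S(\partial U_\xi\setminus\{0\})h\big).\tag{3.5}$$
Hence $\nu(\partial U_\xi\setminus\{0\})>0$. A given $\eta\ne0$ belongs to $\partial U_\xi$ only for $\xi$ in a hyperplane. By Fubini's theorem, and because $q\ge2$, the inequality cannot hold for all $\xi$ on a sphere. So $R$ is not a finite constant.

Now let $q=2$. Distinct circles meet in at most two points. Therefore only countably many of the circles $\partial U_\xi$ carry nonatomic mass of $\nu$, and only countably many contain two nonzero atoms. For every other $\xi=R(\theta)\theta$, the mass of $\partial U_\xi\setminus\{0\}$ sits at a single atom $\gamma$.

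Equation (3.5) then shows that $\mathbb E(h\bar\epsilon_\gamma)\ne0$ and $\Lambda(\epsilon_\gamma)\ne0$. Since $|\xi+\gamma|=|\xi|$, we have $U_\xi-\gamma=U_{\xi+\gamma}$. The element $h\bar\epsilon_\gamma$ shows that $\xi+\gamma$ is outer, and the functional $k\mapsto\Lambda(k\epsilon_\gamma)$ shows that it is inner. Thus $R$ takes the value $|\xi|$ in the direction of $\xi+\gamma$. This is (3.2) for $u=1/R$ and $v=-2\gamma/|\gamma|^2$. □

By ergodic decomposition (cf. [2, Chapter 8]), the theorem attaches a function $R_T$ to almost every $T$. Formula (3.3) shows that $R_T$ is measurable in $T$ and covariant under rotations. It also shows that $W_{\lambda\theta,\delta}\to\mathbf 1_{\{R_T(\theta)>\lambda\}}$ in probability on the event $\{R_T(\theta)\ne\lambda\}$.

### 3.3 Polynomial interpolation

**Theorem 3.2** *Let $q\ge2$, $r>q/2$ and $n=\dim\Pi_M$. For each $M$, let $I$ be interpolation from $\Pi_M$ at a unisolvent set $X$ of $n$ points. Then $M^r\mathcal E_r(I)\to\infty$. Moreover, the inequalities*
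$$c\|P\|^2\le\frac1n\sum_{x\in X}|P(x)|^2\le C\|P\|^2,\qquad P\in\Pi_M,\tag{3.6}$$
*with fixed $c,C$, hold for at most finitely many $M$.*

**Proof.** These operators never raise the degree, so (2.3) holds. If $M^r\mathcal E_r(I)$ were bounded along a subsequence, that subsequence would be stable by Proposition 2.2. Let $\lambda_0=\lim M/L$. By (3.1), $T$ reproduces the functions with spectrum in $\{|\eta|<\lambda_0\}$, and its range has spectrum in $\{|\eta|\le\lambda_0\}$. Hence $R\equiv\lambda_0$, contrary to Theorem 3.1.

Suppose that (3.6) holds for infinitely many $M$. Apply its upper bound to the reproducing kernel of $\Pi_M$, and use Bernstein's inequality. This shows that caps of radius $1/L$ contain boundedly many nodes. The lower bound and (2.7) then give $\|If\|\le C\|(1+D^2)^{r/2}f\|$ for even $r>q/2$. Applying this to $\sum_{\ell>M}P_\ell f$, we get $\mathcal E_r(I)\le CM^{-r}$, which we have just excluded. □

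## 4 Interpolation by ZF networks

From now on $q=2$, so that $L=\sqrt n$.

**Theorem 4.1** *No sequence of ZF interpolation operators on $S^2$ satisfying (2.2) is stable.*

The proof rests on four lemmas. In the first three we assume that such a stable sequence is given, and we use the notation of Section 3.

Let $\ell=\ell_n$ with $\ell/L\to\lambda\in(0,\infty)$. For $z\in S^2$, let $s$ and $t$ denote latitude and longitude with north pole $z$. Put
$$Y_z=(\cos s)^\ell e^{i\ell t}\in\mathcal H_\ell,\qquad B(z)=\frac{\langle IY_z,Y_z\rangle}{\|Y_z\|^2},\qquad H_z=\frac{Y_z-IY_z}{Y_z}.$$
Let $\Sigma_z$ be the belt $|s|\le\ell^{-1/2}$. Its area is comparable to $\|Y_z\|^2$, and $|Y_z|\ge c$ on the belt of twice its width.

By (2.4) we have $0\le B\le1$. By Schur's lemma, the mean of $B$ over $S^2$ is
$$\beta_\ell:=\frac1{2\ell+1}\sum_k\langle IY_{\ell,k},Y_{\ell,k}\rangle .$$
Finally, let $\Phi_{z,\delta}(t,s)$ be the average of $H_z(t',s)$ over $t\le t'\le t+(\delta L)^{-1}$.

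The first lemma is a uniqueness principle along the belt. It is here that the full strength of (2.2) is used.

**Lemma 4.1** *For every $\varepsilon>0$ there are $\omega>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $z$ and $\delta$. If $|\Phi_{z,\delta}|\le\omega$ on a subset of $\Sigma_z$ of relative measure $\varepsilon$, then $B(z)\ge1-\varepsilon$.*

**Proof.** Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\omega\to0$. Write $H_z=\sum_kh_k(s)e^{ikt}$. For $k\ge1$, only harmonics of degree at least $\ell+k$ contribute to $h_k$. Hence (2.3) and (2.5) give a constant $\sigma>0$ for which
$$Q(s):=\sum_{k\le0}|h_k(s)|^2+\sum_{k>0}e^{2\sigma k}|h_k(s)|^2$$
has bounded mean over the belt. So there is a set of latitudes of relative measure at least $\varepsilon/4$ on which $Q(s)\le C/\varepsilon$, and on which $|\Phi_{z,\delta}|\le\omega$ for a fraction at least $\varepsilon/2$ of the longitudes.

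Averaging in $t$ preserves $h_0$ and does not increase any $|h_k|$. For these latitudes, $\Phi_{z,\delta}(\cdot,s)$ therefore extends holomorphically in $\zeta=e^{it}$ to the annulus $1<|\zeta|<e^\sigma$, with bounded $L^2$ norms on both boundary circles. The logarithm of its modulus is at most the Poisson integral of its boundary values. At points of the middle circle, the Poisson kernel lies between two positive constants. The extension is thus at most $C(\varepsilon)\omega^{c\varepsilon}$ in modulus on that circle. Taking the mean there, we find that $h_0(s)\to0$ uniformly on our set of latitudes.

Put $w=\sqrt\ell\sin s$. Let $p_j$ be the orthonormal polynomials for the distribution of $w$ under the probability density $|Y_z|^2/\|Y_z\|^2$. Then $Y_zp_j(w)\in\mathcal H_{\ell+j}$. By (2.3),
$$h_0=\sum_{j\ge0}c_jp_j(w),\qquad |c_j|\le Ce^{-cj},\qquad c_0=1-B(z).$$
As $\ell\to\infty$, each $p_j$ tends to the orthonormal Hermite polynomial of degree $j$. Also, the density of $w$ is bounded below on $[-1,1]$.

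Along a subsequence, $h_0$ therefore converges in $L^2[-1,1]$ to a Hermite series with exponentially decreasing coefficients. This series is an entire function, since the orthonormal Hermite polynomials are $O(e^{C\sqrt j})$ on compact sets. It vanishes on a set of positive measure, so all its coefficients vanish. Thus $B(z)\to1$, a contradiction. □

Now choose $z$ uniformly on $S^2$, and then $y$ uniformly in $\Sigma_z$. Let $g$ be the rotation for which $ge_3=y$, while $ge_1$ and $ge_2$ point east and north at $y$. Then $g$ has the Haar distribution and is independent of the latitude $s$ of $y$, and
$$z=(\cos s)\,ge_2+(\sin s)\,ge_3.\tag{4.1}$$
Let $W_\delta$ denote the function $W_{\lambda e_1,\delta}$ evaluated at $A_n(g)$. We write $o(1)$ for a quantity such that the upper limit of its modulus, as $n\to\infty$, tends to zero with $\delta$.

**Lemma 4.2** *Suppose that $\Pr(R_T(e_1)=\lambda)=0$, and put $p=\Pr(R_T(e_1)>\lambda)$. Every subsequence has a further subsequence along which*
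$$\mathbb E|B(z)-W_\delta|=\beta_\ell-p+o(1).\tag{4.2}$$

**Proof.** Put $F=Y_z-IY_z$, and split it at degree $\ell+\sqrt L$. By (2.3) and (2.5), uniformly in $z$,
$$\limsup_n\|D^{2k}F\|/\|Y_z\|\le C\lambda^{2k},\qquad k=0,1,\dots,\tag{4.3}$$
with $C$ independent of $k$. Moreover, $Y_z(g\exp(a/L))/Y_z(y)\to e^{i\lambda a_1}$ with all derivatives, uniformly for bounded $a$.

It follows that every derivative of the random function $a\mapsto H_z(g\exp(a/L))$ is locally bounded in mean square. Along a subsequence, this function converges in law in $C^\infty_{\rm loc}(\mathbb R^2)$, jointly with $(g,A_n(g))$. Call the limit $(g,T,H)$. It has three properties.

- *Its law is translation invariant.* Replacing $y$ by $g\exp(a/L)$ moves it by $O(1/L)$, which is negligible compared with the width of the belt. The law of $y$ changes by an amount tending to zero in total variation, and the new frame differs from $gt_a$ by a rotation through an angle tending to zero.
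- *$T(\chi H)=0$ almost surely for Schwartz $\chi$.* Since $H_z$ vanishes on $X$, this follows for $\chi\in C_c^\infty$ as in Proposition 3.1(c), and then in general by approximation.
- *The spectral measure of $H$ is carried by $\bar U_{\lambda e_1}$.* By (4.3) and Fatou's lemma, the integral of $|\eta+\lambda e_1|^{4k}$ against this measure is at most $C\lambda^{4k}$ for every $k$.

Let $H^0$, $H'$ and $H''$ be the parts of $H$ with frequencies in $\{0\}$, $\{0<|\eta|\le\varepsilon\}$ and $\{|\eta|>\varepsilon\}$. Fix $\lambda'>\lambda$, and put $\chi=\psi_{\lambda'e_1,\delta}$. For $\eta\in\bar U_{\lambda e_1}$,
$$|\eta+\lambda'e_1|^2\le\lambda'^2-(\lambda'/\lambda-1)|\eta|^2 .$$
Proposition 3.1(b) therefore gives $\langle T(\chi H''),\chi\rangle=0$ for small $\delta$. Since $T(\chi H)=0$, we obtain
$$\mathbb E|H^0\,W_{\lambda'e_1,\delta}|^2=\mathbb E|\langle T(\chi H'),\chi\rangle|^2\le C\,\mathbb E|H'(0)|^2 .$$
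Let $\delta\to0$, then $\varepsilon\to0$, and then $\lambda'\downarrow\lambda$. We conclude that $H^0=0$ almost surely on the event $\{R_T(e_1)>\lambda\}$.

The variable $\Phi_{z,\delta}(y)$ converges in law, jointly with the others, to $\delta\int_0^{1/\delta}H(a_1,0)\,da_1$. The line $\eta_1=0$ meets $\bar U_{\lambda e_1}$ only at the origin, so this average tends to $H^0$ in mean square as $\delta\to0$. Let $\mathcal K$ be the event $|W_\delta|\ge1/2$. In view of (3.3), we have for each $\omega>0$
$$\Pr\big(\mathcal K,\ |\Phi_{z,\delta}(y)|\ge\omega\big)=o(1),\qquad \mathbb E|W_\delta-\mathbf 1_{\mathcal K}|=o(1),\qquad\Pr(\mathcal K)=p+o(1).$$

Take $\varepsilon$ and $\omega$ as in Lemma 4.1. For large $n$, that lemma gives
$$(1-B(z))\Pr(\mathcal K\mid z)\le2\varepsilon+\varepsilon^{-1}\Pr\big(\mathcal K,\ |\Phi_{z,\delta}(y)|\ge\omega\ \big|\ z\big).$$
Since $\varepsilon$ is arbitrary, $\mathbb E[(1-B)\mathbf 1_{\mathcal K}]=o(1)$. The identity $|B-\mathbf 1_{\mathcal K}|=B-\mathbf 1_{\mathcal K}+2(1-B)\mathbf 1_{\mathcal K}$ now yields (4.2). □

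The next lemma says that the largest reproduced frequency in a given direction depends only on the great circle in that direction.

**Lemma 4.3** *There is a measurable function $\varrho:S^2\to(0,\infty)$ with $\int\varrho^2<\infty$ such that $R_T(e_1)=\varrho(ge_2)$ almost surely.*

**Proof.** Let $\lambda$ and $p$ be as in Lemma 4.2; this excludes only countably many $\lambda$. By (4.2), $\liminf\beta_\ell\ge p$ whenever $\ell/L\to\lambda$. Since $\sum_\ell(2\ell+1)\beta_\ell\le L^2$ by (2.4), Fatou's lemma gives
$$\mathbb E\,R_T(e_1)^2=\int_0^\infty2\lambda\Pr(R_T(e_1)>\lambda)\,d\lambda\le1.\tag{4.4}$$

We next choose $\ell$ so that $\beta_\ell\to p$. Let $F$ be continuous, equal to $1$ on $[\lambda-\delta,\lambda+\delta]$, and zero outside $[\lambda-2\delta,\lambda+2\delta]$. Put $f_g=F(D)j_g\psi_{\lambda e_1,\delta}$. By (3.1), $\|f_g\|\to1$. By Schur's lemma and (3.1),
$$\sum_k\beta_k\|P_kf_g\|^2=\mathbb E\langle If_g,f_g\rangle=p+o(1),$$
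where the left side does not depend on $g$. Hence the least $\beta_k$ with $|k/L-\lambda|\le3\delta$ is at most $p+o(1)$. A diagonal choice gives $\ell/L\to\lambda$ and $\beta_\ell\to p$. Along a subsequence, (4.2) then becomes
$$\mathbb E|B(z)-W_\delta|=o(1).\tag{4.5}$$

We claim that these functions $B=B_n$ are precompact in $L^2(S^2)$. Let $k_\alpha$ be the rotation by $\alpha\in(0,1)$ about $e_3$, and define $z'$ by (4.1) with $gk_\alpha$ in place of $g$. This replacement changes $W_\delta$ by at most $C_\delta\alpha$. So (4.5) shows that $\limsup_n\mathbb E|B(z)-B(z')|^2$ tends to zero with $\alpha$.

The law of $(z,z')$ is rotation invariant, and $z\cdot z'\to\cos\alpha$ uniformly. For $k\ge k_0(\alpha)$ and large $n$, the Legendre polynomial of degree $k$ is at most $1/2$ at $z\cdot z'$. The Funk-Hecke formula therefore gives
$$\sum_{k\ge k_0(\alpha)}\|P_kB\|^2\le4\pi\,\mathbb E|B(z)-B(z')|^2 ,$$
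which proves the claim.

Let $B_\lambda$ be a limit point of the $B_n$ in $L^2$. Since $s\to0$ in (4.1), $B_n(z)-B_\lambda(ge_2)\to0$ in mean along the corresponding subsequence. The law of $g$ is fixed, so we may approximate $B_\lambda$ by continuous functions and pass to the limit in (4.5). Letting $\delta\to0$, we get
$$\mathbf 1_{\{R_T(e_1)>\lambda\}}=B_\lambda(ge_2)\quad\text{almost surely}.$$
Using a countable dense set of $\lambda$, we see that $R_T(e_1)$ is almost surely a function of $ge_2$. This function is positive by Theorem 3.1 and square integrable by (4.4). □

The last lemma is purely geometric. By a linear function on an arc we mean the restriction of $z\mapsto v\cdot z$ for some $v\in\mathbb R^3$.

**Lemma 4.4** *There is no measurable $u:S^2\to(0,\infty)$ with $\int u^{-2}<\infty$ whose restriction to almost every great circle agrees almost everywhere with a mirrored function.*

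**Proof.** Suppose that $u$ is such a function. For $v\in\mathbb R^3\setminus\{0\}$, put $F_v=\{z:u(z)=v\cdot z\}$.

*Step 1: up to a null set, $F_v=\{z:v\cdot z\in S_v\}$ for some $S_v\subset\mathbb R$.* Consider a great circle $\Gamma$ on which $u$ is mirrored. Two distinct linear functions agree at only two points of $\Gamma$. Hence, for almost every $z\in F_v\cap\Gamma$, the vector in (3.2) is the projection of $v$ onto the plane of $\Gamma$. The reflected point $z'$ then satisfies $v\cdot z'=-v\cdot z$, and for almost every such $z$ it belongs to $F_{-v}$.

Fix $z\in F_v$ not parallel to $v$. A great circle through $z$ meets the circle $\{x:v\cdot x=-v\cdot z\}$ at $-z$ and at $z'$. As the great circle turns about $z$, the point $z'$ moves smoothly over the whole of this circle. By Fubini's theorem, for almost every $z\in F_v$, almost all of that circle lies in $F_{-v}$.

The same statement holds for $-v$. Consequently, for almost every $t$ such that the circle $\{v\cdot x=t\}$ meets $F_v$ in positive length, almost all of this circle lies in $F_v$. This proves Step 1.

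*Step 2: there is a countable set $\mathcal V\subset\mathbb R^3\setminus\{0\}$ such that, on almost every great circle, each arc on which $u$ is almost everywhere linear lies almost everywhere in some $F_v$, $v\in\mathcal V$.* Fix a small open cap $O$ from a countable base. Let $E$ be a set of positive measure consisting of great circles $\Gamma$ that meet $O$ and for which $u$ is almost everywhere linear on $\Gamma\cap O$. By exhaustion, it suffices to find a single $v$ that serves for a subset of $E$ of positive measure.

Central projection turns great circles into lines. After multiplication by a fixed positive factor, it turns linear functions into affine ones. Choose affine coordinates $(x_1,x_2)$ with origin in $O$, in which a density point of $E$ is the line $x_2=0$. Take four lines $x_2=a_i+b_ix_1$ that meet pairwise in six distinct points of $O$. This condition is open, and it is preserved when all $(a_i,b_i)$ are multiplied by the same small factor, provided the six points are near the origin. By density, $E^4$ contains a set of such quadruples of positive measure.

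For almost every quadruple, the affine functions on the four lines agree at the six intersection points, since each agrees there with the function obtained from $u$. Those on the first three lines are then restrictions of one affine function on the plane. The function on the fourth line agrees with it at three points, and hence on the whole line. Fubini's theorem provides a triple for which the fourth lines form a set of positive measure. This proves Step 2.

*Step 3: a corner.* Choose a great circle $\Gamma$ with the following properties, each of which holds for almost every great circle.

- On $\Gamma$, the function $u$ has a mirrored version, again denoted by $u$, and $\int_\Gamma u^{-2}<\infty$.
- The conclusion of Step 2 holds on $\Gamma$.
- For each $v\in\mathcal V$, the equality of Step 1 holds almost everywhere on $\Gamma$.
- For all linearly independent $v_1,v_2\in\mathcal V$, the circle $\Gamma$ misses the two unit vectors of $\operatorname{span}(v_1,v_2)$ that are orthogonal to $v_1-v_2$.

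Let $Z$ be the closed set of points of $\Gamma$ near which $u$ is not linear. It is nonempty, because a nonzero linear function changes sign on $\Gamma$.

Suppose that $Z$ has no isolated point. Apart from countably many points, $Z$ is covered by countably many closed sets $\{u=v\cdot z\}$, where $v=0$ is allowed. By Baire's theorem, one of these contains a nonempty relatively open part of $Z$. In this part choose three nearby points $z_1,z_2,z_3$, in this order. On each gap of $Z$ between $z_1$ and $z_3$, the function $u$ is linear and agrees with $v\cdot z$ at both ends. Hence $u=v\cdot z$ from $z_1$ to $z_3$, contrary to $z_2\in Z$.

So $Z$ has an isolated point $z_0$. On its two sides we have $u=v_1\cdot z$ and $u=v_2\cdot z$, with distinct $v_1,v_2\in\mathcal V$. The number $t_0=v_1\cdot z_0=v_2\cdot z_0$ is positive, because $\int_\Gamma u^{-2}<\infty$. Hence $v_1$ and $v_2$ are linearly independent. By the choice of $\Gamma$, so are $z_0,v_1,v_2$. Thus $z\mapsto(v_1\cdot z,v_2\cdot z)$ is a local diffeomorphism of $S^2$ at $z_0$.

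Each $S_{v_i}$ contains almost all of an open interval $J_i$ with endpoint $t_0$, namely the values of $v_i\cdot z$ on a short arc ending at $z_0$. The open set $\{z:v_1\cdot z\in J_1,\ v_2\cdot z\in J_2\}$ is therefore nonempty. By Step 1, almost all of it lies in $F_{v_1}\cap F_{v_2}$. But this intersection is contained in a great circle, a contradiction. □

**Proof of Theorem 4.1.** Suppose that a stable sequence exists. By Lemma 4.3 and rotation invariance, $R_T(ke_1)=\varrho(gke_2)$ almost surely, for each $k\in SO(2)$. By Fubini's theorem, almost every $(g,T)$ satisfies this for almost every $k$.

The map $ke_1\mapsto gke_2$ is the restriction of a linear isometry. It takes the unit circle onto the great circle with pole $ge_3$, and this pole is uniformly distributed. By Theorem 3.1, the function $u=1/\varrho$ has the properties excluded by Lemma 4.4. □

We can now draw the consequences for the degree of approximation.

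**Theorem 4.2** *Let $r>1$ and $K,\kappa>0$. For each $n$, let $I_n$ be ZF interpolation at an arbitrary set $X_n$ of at most $n$ points of $S^2$, with a kernel satisfying (2.1) and (2.2).*

(a) *We have*
$$\lim_{n\to\infty}n^{r/2}\,\mathcal E_r(I_n)=\infty,\tag{4.6}$$
*uniformly over all such choices of nodes and kernels.*

(b) *There is an $f\in H^r(S^2)$ with $\limsup_n n^{r/2}\|f-I_nf\|=\infty$.*

(c) *If $\delta_{X_n}\le Cn^{-1/2}$ and the points of $X_n$ are $cn^{-1/2}$-separated, then*
$$\sup\Big\{\|I_nf\|:\ \frac1n\sum_{x\in X_n}|f(x)|^2\le1\Big\}\to\infty .$$

**Proof.** If (a) failed, then some choice of nodes and kernels would satisfy $\mathcal E_r(I_n)\le CL^{-r}$ for infinitely many $n$. By Propositions 2.1 and 2.2 this sequence would be stable, contrary to Theorem 4.1. Part (b) follows from (a) and the uniform boundedness principle. If (c) failed, then (2.7) would again give a stable subsequence. □

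The argument uses compactness and gives no rate in (4.6). We have not proved the analogue of Theorem 4.2 for $q\ge3$. On $S^3$, three orthonormal Killing fields define a field of cubes that is invariant under the geodesic flow, so the reasoning of Lemma 4.4 cannot suffice there.

## 5 Examples

We apply Theorem 4.2 to the two kernels studied in [9], and then show that its conclusion fails on the circle.

**Example 5.1.** Let $\varphi(t)=(1-2\rho t+\rho^2)^{-1/2}$ with $0<\rho<1$. This is the Newtonian kernel, or equivalently the inverse multiquadric, on $S^2$. Here $b_\ell=4\pi\rho^\ell/(2\ell+1)$, so (2.2) holds.

By [9, Theorem 4.2(a) and Example 5.1], for fixed $\rho$ and $n$ quasi-uniform centers, there are networks that approximate the unit ball of $H^r$ within $O(n^{-r/2})$ in $L^2$. By (4.6), interpolation does not attain this order, at these centers or at any others. The negative conclusion persists if $\rho$ varies with $n$ and stays away from $1$. □

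**Example 5.2.** On the sphere, the Gaussian $\exp(-|x-y|^2/(2\sigma^2))$ is a multiple of $e^{\rho x\cdot y}$, where $\rho=\sigma^{-2}$. Its coefficients $b_\ell$ on $S^2$ are proportional to the modified Bessel functions $\mathrm I_{\ell+1/2}(\rho)$ [9, Lemma 5.1]. The bounds in [1] imply that
$$\mathrm I_{\nu+1}(\rho)/\mathrm I_\nu(\rho)\le\frac{\rho}{\nu+\sqrt{\nu^2+\rho^2}}=\exp\big(-\operatorname{arsinh}(\nu/\rho)\big),\qquad\nu\ge0.$$
Hence (2.2) holds uniformly for $0<\rho\le C\sqrt n$.

Theorem 4.2 therefore applies to a Gaussian of any fixed width, for which [9, Example 5.2] supplies networks of the optimal order. It also applies to widths $\sigma_n\ge cn^{-1/4}$, including those that tend to infinity. □

**Example 5.3.** Let $q=1$, let $X$ consist of $n$ equally spaced points, and suppose that $0<b_{\ell+k}\le K\rho^kb_\ell$ with $\rho<1$. Then
$$Ie^{ikt}=\frac{\sum_jb_{|k+jn|}\,e^{i(k+jn)t}}{\sum_jb_{|k+jn|}} .$$
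Thus $I$ preserves each residue class of frequencies modulo $n$, and $\|Ie^{ikt}\|\le\|e^{ikt}\|$. For $|k|\le n/4$, the error $\|e^{ikt}-Ie^{ikt}\|$ is $O(\rho^{n/2})$. For the part of $f$ with $|k|>n/4$, the Schwarz inequality within each residue class bounds the error by $Cn^{-r}\|f\|_{H^r}$.

Hence $\mathcal E_r(I)\le Cn^{-r}$ for every $r>1/2$. The smoothness of the kernel alone therefore does not prevent interpolation from having the optimal order. □
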